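# Global approximation guarantees for regularized CCA and SVD over sphere constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give worst-case guarantees for canonical correlation analysis (CCA) and singular value decomposition (SVD) with generalized $\ell_1$ and convex quadratic regularizers. No statistical model or eigenvalue condition is assumed. For the penalized problem, we approximate the excess over the unregularized optimum within a factor $O(n^{1/3})$, where $n$ is the larger rank of the two covariance matrices. For the constrained problem, we approximate the optimal value within a factor $3.5\sqrt r$, where $r$ is the rank of the cross-covariance matrix. In CCA, both ranks are at most the sample size, whatever the number of variables. The methods solve polynomially many convex programs and eigenvalue problems. Under the planted clique hypothesis, the exponent $1/2$ for the constrained problem is optimal, and no exponent below $1/4$ is attainable for the penalized problem.

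**Keywords:** sparse CCA; sparse SVD; sphere constraints; approximation algorithms; reweighted least squares; projection constants; planted clique

**Mathematics Subject Classification:** 90C26, 90C60, 68W25

## 1. Introduction

Our subject is the global solution of the penalized problem

$$
\begin{array}{ll}
\min\limits_{a\in\mathbb R^{d_1},\,b\in\mathbb R^{d_2}} & F(a,b)\equiv\sigma-a^TCb+a^T\Omega_1a+b^T\Omega_2b+\|H^aa\|_1+\|H^bb\|_1\\
\text{s.t.} & \|Xa\|=1,\quad \|Yb\|=1,
\end{array}\tag{1.1}
$$

and of its constrained counterpart

$$
\begin{array}{ll}
\max\limits_{a\in\mathbb R^{d_1},\,b\in\mathbb R^{d_2}} & a^TCb\\
\text{s.t.} & \|Xa\|\le1,\quad a^T\Omega_1a\le1,\quad \|H^aa\|_1\le1,\\
& \|Yb\|\le1,\quad b^T\Omega_2b\le1,\quad \|H^bb\|_1\le1.
\end{array}\tag{1.2}
$$

Here $X$ and $Y$ are nonzero matrices, and $C=X^TMY$ for some matrix $M$. The matrices $\Omega_1,\Omega_2$ are positive semidefinite, and $H^a,H^b$ are arbitrary. All regularization parameters are absorbed into these four matrices. The constant

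$$
\sigma=\max\{a^TCb:\|Xa\|=\|Yb\|=1\}
$$

does not affect the minimizers of (1.1). It makes the unregularized optimal value zero, so that $F$ is the correlation given up plus the penalties paid. A multiplicative guarantee for $F$ remains valid when $\sigma$ is replaced by any larger constant. Our bounds involve only

$$
n=\max\{\operatorname{rank}X,\operatorname{rank}Y\},\qquad r=\operatorname{rank}C\le n.
$$

Beck and Sharon [1] placed problems of type (1.1) in a common model over two spheres. Their AMQ method smooths the $\ell_1$ terms and solves a reweighted quadratic problem globally at each iteration. They prove a rate of convergence to stationarity for the smoothed problem, while their experiments compare methods by the objective values reached. This raises the question of how good an objective value can be guaranteed in polynomial time.

### 1.1. Model examples

#### 1.1.1. Sparse canonical correlation analysis

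Let the rows of $X$ and $Y$ be paired samples, and take $M=I$, $\Omega_1=0$, $\Omega_2=0$, $H^a=\tau_1I$ and $H^b=\tau_2I$. Then (1.1) is the penalized sparse CCA problem considered in [1–3], and $n$ is at most the sample size. Problem (1.2) is the criterion of Witten, Tibshirani and Hastie [4], before they replace the covariance matrices by identity matrices. We keep these matrices and allow them to be singular.

Gao, Ma and Zhou [5] obtain statistical guarantees under a Gaussian model with eigenvalue bounds. For cardinality constraints, Li, Dey and Xie [6] give exact mixed-integer formulations. Asteris et al. [7] treat identity covariances in time exponential in a rank parameter.

#### 1.1.2. Regularized singular value decomposition

When $X$ and $Y$ are identity matrices and $M$ is the data matrix, (1.1) contains the sparse and the two-sided sparse-smooth SVD models of [1]. For cardinality constraints, Chan, Papailiopoulos and Rubinstein [8] approximate sparse principal component analysis in dimension $d$ within a factor $d^{1/3}$. Li and Xie [9] obtain the same order for sparse SVD with comparable dimensions and sparsity levels. These methods truncate rows or singular vectors. Truncation gives no control over $\|Xa\|$, $a^T\Omega_1a$ or $\|H^aa\|_1$ for general matrices.

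We prove the following results for every fixed $\varepsilon\in(0,1/4)$.

| Problem | Factor attained | Factor unattainable under the planted clique hypothesis |
|---|---|---|
| Penalized, (1.1) | $108\,n^{1/3}$ (Theorem 3.1) | $n^{1/4-\varepsilon}$ (Theorem 4.1) |
| Constrained, (1.2) | $3.5\sqrt r\le3.5\sqrt n$ (Theorem 3.2) | $n^{1/2-\varepsilon}$ (Theorem 4.1) |

Under a planted sparse vector hypothesis, the same lower bounds hold with the number of variables in place of $n$, and with positive definite covariances (Theorem 4.2). For comparison, if $d_1=d_2=d$ and $H^a,H^b$ are multiples of the identity, replacing the $\ell_1$ norms by Euclidean norms loses factors of order $\sqrt d$ in (1.1) and $d$ in (1.2).

Both methods compute a short list of linear functionals by convex programming, and then maximize each of them over a convex set. The second stage follows an idea of Spielman, Wang and Wright [10] and Demanet and Hand [11] for finding sparse vectors in a subspace. Here the list must work for every input. For (1.1), it comes from a choice of weights in the spirit of Lewis [12]. For (1.2), it comes from the Kadec–Snobar theorem [13].

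The closest worst-case results concern containment of convex bodies. Our linear certificates resemble those of Sadraddini and Tedrake [14], whose accuracy was analyzed in [15]. Eisenbrand et al. [16] obtain a factor $O(\sqrt{d/\log d})$ when the inner body is a zonotope, and show that order $d/\log d$ is optimal for general bodies given by oracles. In the containment problem associated with (1.2), it is the outer body that is a zonotope, up to a constant factor. Related hardness results appear in [5, 17–19].

Section 2 treats a problem with a single sphere constraint. Section 3 gives the two approximation methods, and Section 4 proves the lower bounds. Section 5 records what remains open.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector. We write $\operatorname{val}$ for an optimal value. A *$\rho$-approximation* is a feasible point of value at most $\rho\operatorname{val}$ for a minimization problem, or at least $\operatorname{val}/\rho$ for a maximization problem. Second-order cone programs (SOCPs) and eigenvalue problems of polynomial size are treated as exactly solvable in polynomial time.

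## 2. The reweighted model on one sphere

Consider

$$
\min_x\left\{f(x)\equiv\|Bx\|^2+\|Hx\|_1:\ \|Ax\|=1\right\},\tag{2.1}
$$

where $1\le\operatorname{rank}A\le n$ and $H$ has rows $h_1^T,\dots,h_p^T$, with $p\ge1$.

If some $x\in\ker B\cap\ker H$ has $Ax\ne0$, then linear algebra gives a solution of value zero. Otherwise, $\ker B\cap\ker H$ affects neither the objective nor the constraint, and we restrict $x$ to its orthogonal complement. We may therefore assume that $B^TB+H^TH\succ0$.

Fix $R>0$ and let

$$
\Delta=\left\{\omega\in\mathbb R^p:\ \mathbf 1^T\omega=1,\ \ \omega_j\ge\tfrac1{2p}\text{ for all }j\right\}.
$$

For $\omega\in\Delta$, define

$$
Q=\frac14B^TB+\frac1{R^2}\sum_{j=1}^p\frac{h_jh_j^T}{\omega_j},\qquad \Gamma=AQ^{-1}A^T,\tag{2.2}
$$

$$
u_j=\frac{AQ^{-1}h_j}{R^2\omega_j},\qquad U=(u_1,\dots,u_p),\qquad W=\frac14AQ^{-1}B^T.\tag{2.3}
$$

The Cauchy–Schwarz inequality gives the usual reweighted least squares bound

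$$
\frac14\|Bx\|^2+\frac1{R^2}\|Hx\|_1^2\le x^TQx.\tag{2.4}
$$

The AMQ method chooses its weights from the current iterate. We choose them by maximizing $\varphi(\omega)=\operatorname{tr}\Gamma$.

**Lemma 2.1.** *The following statements hold.*

*(a) For every $\omega\in\Delta$, we have $UH+WB=A$ and $\Gamma=R^2\sum_j\omega_ju_ju_j^T+4WW^T$.*

*(b) Maximizing $\varphi$ over $\Delta$ is an SOCP.*

*(c) At a maximizer, $R^2\|u_j\|^2\le2\operatorname{tr}\Gamma$ for every $j$.*

*Proof.* By (2.3), $UH+WB=AQ^{-1}Q=A$. Likewise,

$$
R^2\sum_j\omega_ju_ju_j^T+4WW^T=AQ^{-1}QQ^{-1}A^T=\Gamma,
$$

which proves (a). Completing the square gives

$$
\varphi(\omega)=\max_Z\left\{2\operatorname{tr}(AZ)-\frac14\|BZ\|_F^2-\frac1{R^2}\sum_j\frac{\|Z^Th_j\|^2}{\omega_j}\right\}.
$$

The expression in braces is jointly concave in $(Z,\omega)$ and second-order cone representable. This proves (b).

Differentiating (2.2) yields

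$$
\frac{\partial\varphi}{\partial\omega_j}=\frac{\|AQ^{-1}h_j\|^2}{R^2\omega_j^2}=R^2\|u_j\|^2\ge0.
$$

Let $\omega$ be a maximizer and put $\tilde\omega=\frac1{2p}\mathbf 1+\frac12e_j\in\Delta$. First-order optimality and (a) imply

$$
\frac12R^2\|u_j\|^2\le\nabla\varphi(\omega)^T\tilde\omega\le\nabla\varphi(\omega)^T\omega=R^2\sum_i\omega_i\|u_i\|^2\le\operatorname{tr}\Gamma.\qquad\square
$$

With these weights, either the reweighted quadratic problem has a good solution, or one of the vectors $u_j$ is well correlated with the image of an optimal solution.

**Algorithm 2.1. Reweighting step for $(A,B,H,R)$**

1. Maximize $\varphi$ over $\Delta$, and form $Q$, $\Gamma$ and $U$.
2. Compute the largest eigenvalue $\lambda$ of $\Gamma$ and a corresponding unit eigenvector $y$. If $\lambda\ge1$, return $x=Q^{-1}A^Ty/\lambda$.
3. Otherwise, for each $j$ compute
$$
x_j\in\operatorname{argmax}\{u_j^TAx:\ \|Bx\|\le1,\ \|Hx\|_1\le1\}.
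$$
Choose $j$ maximizing $\|Ax_j\|$ and return $x_j/\|Ax_j\|$. If all these norms vanish, return nothing.

**Lemma 2.2.** *Suppose that some $x^*$ satisfies $\|Ax^*\|=1$, $\|Bx^*\|\le1$ and $\|Hx^*\|_1\le1$. Then Algorithm 2.1 returns a point $x$ with $\|Ax\|=1$ for which either*

$$
\|Bx\|\le2\quad\text{and}\quad\|Hx\|_1\le R,\tag{2.5}
$$

*or*

$$
\|Bx\|\le\frac{\sqrt{8n}}R\quad\text{and}\quad\|Hx\|_1\le\frac{\sqrt{8n}}R.\tag{2.6}
$$

*Proof.* If $\lambda\ge1$, then $Ax=y$ and $x^TQx=1/\lambda\le1$. Hence (2.4) gives (2.5).

Suppose that $\lambda<1$. Since $\operatorname{rank}\Gamma\le n$, we have $\operatorname{tr}\Gamma\le n$. Lemma 2.1 then gives

$$
\|W\|\le\frac12,\qquad \|u_j\|\le\frac{\sqrt{2n}}R\quad\text{for all }j.
$$

Put $y^*=Ax^*$. By Lemma 2.1(a),

$$
1=(y^*)^TUHx^*+(y^*)^TWBx^*\le\max_j|u_j^Ty^*|+\frac12.
$$

Both $x^*$ and $-x^*$ are feasible in step 3. Thus, for some $j$,

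$$
\|u_j\|\,\|Ax_j\|\ge u_j^TAx_j\ge\frac12.
$$

It follows that $\max_j\|Ax_j\|\ge R/\sqrt{8n}$, and normalization gives (2.6). $\square$

**Theorem 2.1.** *A $12n^{1/3}$-approximation of (2.1) can be computed in polynomial time.*

*Proof.* Let

$$
\mu^2=\min\{\|Bx\|^2+\|Hx\|^2:\|Ax\|=1\},\qquad\mu>0.
$$

The number $\mu^{-2}$ is the largest eigenvalue of $A(B^TB+H^TH)^{-1}A^T$. Every feasible $x$ satisfies $\|Bx\|^2\ge\mu^2/2$ or $\|Hx\|_1\ge\mu/2$. Together with $\|Hx\|_1\le\sqrt p\,\|Hx\|$, this gives

$$
\theta_-\equiv\tfrac12\min\{\mu,\mu^2\}\le\operatorname{val}(2.1)\le\mu^2+\sqrt p\,\mu\equiv\theta_+.
$$

For each $\theta=2^i\theta_-\le2\theta_+$, $i=0,1,\dots$, run Algorithm 2.1 on $(A,B/\sqrt\theta,H/\theta,2n^{1/3})$. Return the output with the smallest value of $f$. There are $O(1+\log p+|\log\mu|)$ runs, which is polynomial in the encoding length.

One value of $\theta$ lies between $\operatorname{val}(2.1)$ and $2\operatorname{val}(2.1)$. For that value, an optimal solution satisfies the hypothesis of Lemma 2.2. The two alternatives give, respectively,

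$$
f(x)\le(4+2n^{1/3})\theta\qquad\text{or}\qquad f(x)\le(2n^{1/3}+\sqrt2\,n^{1/6})\theta.
$$

In both cases, $f(x)\le6n^{1/3}\theta\le12n^{1/3}\operatorname{val}(2.1)$. $\square$

## 3. The approximation schemes

### 3.1. The penalized problem

The definition of $\sigma$ and the factorization $C=X^TMY$ imply $|a^TCb|\le\sigma\|Xa\|\|Yb\|$ for all $a,b$. Consequently,

$$
q(a,b)\equiv\frac\sigma2\left(\|Xa\|^2+\|Yb\|^2\right)-a^TCb\ \ge\ \frac\sigma2\left(\|Xa\|-\|Yb\|\right)^2.\tag{3.1}
$$

In particular, $q$ is a positive semidefinite quadratic form. Write

$$
P_1(a)=a^T\Omega_1a+\|H^aa\|_1,\qquad P_2(b)=b^T\Omega_2b+\|H^bb\|_1.
$$

Each of the following three problems has the form (2.1):

$$
\min_{a,b}\{q(a,b)+P_1(a)+P_2(b):\|Xa\|=1\},\tag{3.2}
$$

$$
\min_a\{P_1(a):\|Xa\|=1\},\qquad\min_b\{P_2(b):\|Yb\|=1\}.\tag{3.3}
$$

**Algorithm 3.1. Approximation of (1.1)**

1. Apply Theorem 2.1 to (3.2), obtaining $(a,b)$. If $Yb\ne0$, form the candidate $(a,b/\|Yb\|)$.
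2. Apply Theorem 2.1 to the two problems in (3.3), obtaining a candidate $(a',b')$. Choose the sign of $b'$ so that $(a')^TCb'\ge0$.
3. Return the candidate with the smaller value of $F$.

**Theorem 3.1.** *Algorithm 3.1 computes a $108n^{1/3}$-approximation of (1.1) in polynomial time.*

*Proof.* Put $\rho=12n^{1/3}$ and $F^*=\operatorname{val}(1.1)$. On the feasible set of (1.1), we have $F=q+P_1+P_2$. Therefore, $\operatorname{val}(3.2)\le F^*$, and the two optimal values in (3.3) sum to at most $F^*$.

If $\sigma\le8\rho F^*$, the second candidate satisfies

$$
F(a',b')\le\sigma+\rho F^*\le9\rho F^*.
$$

Otherwise, the pair computed in step 1 satisfies

$$
q(a,b)+P_1(a)+P_2(b)\le\rho F^*<\frac\sigma8.
$$

Let $\beta=\|Yb\|$. By (3.1), $(1-\beta)^2<1/4$, so $\beta>1/2$. Since $\beta\le(1+\beta^2)/2$,

$$
\sigma-\frac{a^TCb}\beta=\frac{\sigma\beta-a^TCb}\beta\le\frac{q(a,b)}\beta\le2q(a,b).
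$$

Also $P_2(b/\beta)\le4P_2(b)$. The first candidate thus has value at most $4\rho F^*$. In either case, the output has value at most $9\rho F^*=108n^{1/3}F^*$. $\square$

**Remark 3.1.** The AMQ method, started at the normalized all-ones vectors as in [1], does not have this guarantee. Take

$$
X=Y=I_d,\qquad H^a=H^b=\tau I_d,\qquad\Omega_1=\Omega_2=0,\qquad C=(1-\tau)I_d+\frac\tau d\mathbf 1\mathbf 1^T,
$$

with $0<\tau<1$. All weights are equal, so the quadratic subproblem returns $a=b=\pm\mathbf 1/\sqrt d$ at every iteration, for any smoothing parameter. Its value is $2\tau\sqrt d$, whereas $F(e_1,e_1)\le3\tau$. The ratio is at least $\frac23\sqrt n$.

### 3.2. The constrained problem

We may assume that $C\ne0$. The constraints on $a$ in (1.2) read $\gamma(a)\le1$, where

$$
\gamma(a)=\max\{\|Xa\|,\|\Omega_1^{1/2}a\|,\|H^aa\|_1\}.
$$

We first compare this seminorm with a single $\ell_1$ expression.

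**Lemma 3.1.** *A matrix $G$ can be constructed in polynomial time such that*

$$
\gamma(a)\le\|Ga\|_1\le3.5\,\gamma(a)\quad\text{for all }a.\tag{3.4}
$$

*Proof.* Let $L=\binom{X}{\Omega_1^{1/2}}$ have $m$ rows. By [20], one can construct $J=O(m^2)$ vectors in $\{\pm1\}^m$ such that a uniformly chosen member $s$ has unbiased, four-wise independent coordinates. For every $z$,

$$
\mathbb E(s^Tz)^2=\|z\|^2,\qquad\mathbb E(s^Tz)^4\le3\|z\|^4.
$$

Hölder's inequality gives $\|z\|/\sqrt3\le\mathbb E|s^Tz|\le\|z\|$. The matrix $E$ with rows $\sqrt3\,s^T/J$ therefore satisfies $\|z\|\le\|Ez\|_1\le\sqrt3\|z\|$.

Take $G=\binom{H^a}{EL}$. The lower bound in (3.4) is immediate. The upper bound follows from $\|La\|\le\sqrt2\gamma(a)$ and $1+\sqrt6<3.5$. $\square$

Let $p$ denote the number of rows of $G$. We use the Kadec–Snobar theorem [13]: *every $r$-dimensional subspace of a Banach space is the range of a linear projection of norm at most $\sqrt r$.*

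**Lemma 3.2.** *There is a matrix $V=(v_1,\dots,v_p)$ such that*

$$
C^TVG=C^T,\qquad\gamma(v_j)\le\sqrt r\quad\text{for all }j.\tag{3.5}
$$

*Proof.* On the $r$-dimensional space $\mathcal E=\operatorname{range}C^T$, define

$$
\|y\|_{\mathcal E}=\min\{\gamma(a):C^Ta=y\}.
$$

The minimum is attained. It defines a norm because $\gamma(a)=0$ implies $Xa=0$, and hence $C^Ta=0$. By (3.4), the formula $T(Ga)=C^Ta$ defines a linear map of norm at most one from the subspace $\operatorname{range}G$ of $\ell_1^p$ into $\mathcal E$.

Embed $\mathcal E$ isometrically in $\ell_\infty(\mathcal S)$, where $\mathcal S$ is the unit sphere of its dual. The Hahn–Banach theorem extends each coordinate of $T$ to $\ell_1^p$ without increasing its norm. Composing this extension with a Kadec–Snobar projection onto $\mathcal E$ gives an extension $\tilde T:\ell_1^p\to\mathcal E$ of norm at most $\sqrt r$.

Choose $v_j$ with $C^Tv_j=\tilde Te_j$ and $\gamma(v_j)=\|\tilde Te_j\|_{\mathcal E}\le\sqrt r$. Then $C^TVGa=\tilde TGa=C^Ta$ for every $a$. $\square$

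The proof is needed only for existence, since (3.5) is a second-order cone feasibility problem in $V$.

**Algorithm 3.2. Approximation of (1.2)**

1. Construct $G$ and find a solution $V$ of (3.5).
2. For each $j$, set $a_j=v_j/\sqrt r$. Let $b_j$ maximize $a_j^TCb$ under the constraints on $b$ in (1.2).
3. Return a pair $(a_j,b_j)$ of largest value.

**Theorem 3.2.** *If $C\ne0$, Algorithm 3.2 computes a $3.5\sqrt r$-approximation of (1.2) by solving $p+1$ SOCPs of polynomial size.*

*Proof.* All pairs $(a_j,b_j)$ are feasible. Let $(a^*,b^*)$ be optimal. Since both $b^*$ and $-b^*$ are admissible in step 2, $|a_j^TCb^*|\le a_j^TCb_j$. By (3.5) and (3.4),

$$
(a^*)^TCb^*=\sum_j(Ga^*)_j\,v_j^TCb^*\le\sqrt r\,\|Ga^*\|_1\max_j|a_j^TCb^*|\le3.5\sqrt r\,\max_ja_j^TCb_j.\qquad\square
$$

Step 2 is half an iteration of alternating maximization. Thus, that classical method attains the factor $3.5\sqrt r$ when it is restarted from the points $a_j$.

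## 4. Lower bounds

The results of this section are conditional. They also apply to randomized algorithms with success probability at least $2/3$, since such an algorithm can be repeated and its best output retained. "With high probability" means with probability tending to one.

### 4.1. Dependence on the sample size

**Planted clique hypothesis.** For every $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes, with high probability, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\delta}\rceil$ uniformly chosen vertices.

We use the restricted isometry theorem for bounded orthonormal systems, due to Rudelson and Vershynin [21], in the form of [22, Theorem 12.31]. Let the $m$ rows of $\sqrt m\,\Psi\in\{\pm1\}^{m\times D}$ be independent copies of a random vector with identity second-moment matrix. If $m\ge c\,s\log^4D$, for a universal constant $c$, then with high probability as $D\to\infty$,

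$$
\tfrac12\|z\|\le\|\Psi z\|\le2\|z\|\quad\text{for all $z$ with at most $s$ nonzero entries}.\tag{4.1}
$$

Planted clique was connected with restricted isometries in [23]. The next lemma takes products of adjacency entries, which squares the size of the planted support without increasing the number of rows.

**Lemma 4.1.** *Fix $\delta\in(0,1/6)$. Let $m$ be the largest perfect square not exceeding $N/3$, and set*

$$
k=\left\lfloor m^{1/2-\delta}/4\right\rfloor,\qquad g=\sqrt{k^3/m}=\Theta\big(m^{1/4-3\delta/2}\big).
$$

*From an $N$-vertex graph, one can construct in randomized polynomial time rational matrices $A,\Phi\in\mathbb R^{m\times m^2}$ with the following properties, each holding with high probability.*

*(a) If the graph is drawn from $G(N,1/2)$, then*

$$
\|Az\|\le10\left(\|\Phi z\|+\|z\|_1/k\right)\quad\text{for all }z.
$$

*(b) If it is drawn from the planted distribution, then some $z^*$ satisfies*

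$$
\|z^*\|_1=k,\qquad\|\Phi z^*\|\le2,\qquad g\le\|Az^*\|\le k.
$$

*Proof.* Fix disjoint vertex sets $I_0,I_1,I_2$ of size $m$. Let $\xi_{li}=1$ if $l$ and $i$ are adjacent, and $\xi_{li}=-1$ otherwise. Define

$$
A_{l,(i,j)}=\frac{\xi_{li}\xi_{lj}}{\sqrt m},\qquad l\in I_0,\quad(i,j)\in I_1\times I_2.
$$

Independently of the graph, give $\Phi$ independent uniform entries $\pm1/\sqrt m$. Since $k^2\le m^{1-2\delta}$, the matrix $\Phi$ satisfies (4.1) with $s=k^2$, with high probability.

(a) The rows of $\sqrt m\,A$ are independent, identically distributed sign vectors with identity second-moment matrix. Hence $A$ also satisfies (4.1) with high probability.

Split $z=z_0+z_1+\cdots$ into blocks of at most $k^2$ entries, in decreasing order of magnitude, with only the last block possibly incomplete. Put $t=\|z\|_1/k$. For $i\ge1$, we have $\|z_i\|\le\|z_{i-1}\|_1/k$, so $\sum_{i\ge1}\|z_i\|\le t$. Therefore,

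$$
\|z_0\|\le2\|\Phi z_0\|\le2\|\Phi z\|+4t,\qquad\|Az\|\le2\|z_0\|+2t\le4\|\Phi z\|+10t.
$$

(b) With high probability, each of $I_0,I_1,I_2$ contains $(1/3+o(1))N^{1/2-\delta}\ge k$ clique vertices. Select $k$ of them in each set, forming $K_0,K_1,K_2$. Let $z^*$ be $1/k$ times the indicator of $K_1\times K_2$.

Then $z^*$ is a unit vector with $k^2$ nonzero entries, so $\|\Phi z^*\|\le2$. For $l\in K_0$, we have $(Az^*)_l=k/\sqrt m$, which gives $\|Az^*\|\ge g$. Finally, the columns of $A$ are unit vectors, so $\|Az^*\|\le\|z^*\|_1=k$. $\square$

**Theorem 4.1.** *Assume the planted clique hypothesis, and fix $\varepsilon\in(0,1/4)$. No polynomial-time algorithm computes an $n^{1/2-\varepsilon}$-approximation of (1.2), or an $n^{1/4-\varepsilon}$-approximation of (1.1). This holds already for the sparse CCA instances of Section 1.1.1, and even if $n$ is replaced by the sample size.*

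*Proof.* Apply Lemma 4.1 with $\delta=\varepsilon/4$. In both constructions below, $M=I$ and $\Omega_1=\Omega_2=0$.

For (1.2), use the $3m$ samples

$$
X=\begin{pmatrix}A/m\\ \Phi/4\\0\end{pmatrix},\qquad Y=\begin{pmatrix}A/m\\0\\ \Phi/4\end{pmatrix},\qquad H^a=H^b=I/k.
$$

Here $C=A^TA/m^2$. In case (a), every feasible pair satisfies $\|Aa\|,\|Ab\|\le50$, so its value is at most $2500/m^2$. In case (b),

$$
\|Xz^*\|^2=\|Yz^*\|^2\le k^2/m^2+1/4\le1.
$$

Hence $(z^*,z^*)$ is feasible and has value at least $g^2/m^2$. Since $g^2/(3m)^{1/2-\varepsilon}\to\infty$, the value of the asserted approximation distinguishes the two cases.

For (1.1), use the $2m$ samples

$$
X=\begin{pmatrix}A\\ \Phi\end{pmatrix},\qquad Y=\begin{pmatrix}I_m\\0\end{pmatrix},\qquad H^a=I/k,\qquad H^b=0.
$$

Since $\sigma\le1$, a $\rho$-approximation for $F$ is also a $\rho$-approximation for

$$
F_1(a,b)=F(a,b)+1-\sigma=1-(Aa)^Tb+\|a\|_1/k.
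$$

Every feasible pair has $\|Aa\|^2+\|\Phi a\|^2=1$ and $\|b\|=1$. Consequently,

$$
F_1(a,b)\ge\tfrac12\|\Phi a\|^2+\|a\|_1/k.
$$

In case (a), $1\le\|Aa\|+\|\Phi a\|\le11\|\Phi a\|+10\|a\|_1/k$. Thus $\|\Phi a\|\ge1/22$ or $\|a\|_1/k\ge1/20$, and in either event $F_1\ge10^{-3}$.

In case (b), take $a=z^*/\|Xz^*\|$ and $b=Aa/\|Aa\|$. Since $\|Xz^*\|\ge g$,

$$
F_1(a,b)\le\|\Phi a\|^2+\|a\|_1/k\le4/g^2+1/g.
$$

As $g/(2m)^{1/4-\varepsilon}\to\infty$, the asserted approximation again distinguishes the two cases. $\square$

Centered data give the same conclusion. Indeed, stacking the blocks $X/2,X/2,-X/2,-X/2$, and doing the same for $Y$, centers the columns without changing either problem.

### 4.2. Dependence on the number of variables

The instances above have singular covariance matrices and many more variables than samples. A different hypothesis removes both features.

**Planted sparse vector hypothesis.** Fix $\delta\in(0,1/4)$, and let $m=\lfloor d^{1-\delta}\rfloor$ and $\pi=d^{-1/2+2\delta}$. Given the orthogonal projector $P$ onto a subspace of $\mathbb R^d$, no polynomial-time test distinguishes the following cases with high probability:

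- The subspace is spanned by $m$ independent standard Gaussian vectors.
- One of these vectors is replaced by an independent vector $v$ whose entries are independently standard Gaussian with probability $\pi$, and zero otherwise.

This is the detection problem of Mao and Wein [24] in the regime $m\pi\gg\sqrt d$, where they prove that low-degree polynomial tests fail. The hypothesis and the next theorem refer to the same model of computation with real inputs.

**Theorem 4.2.** *Assume the planted sparse vector hypothesis for every $\delta\in(0,1/4)$. Let $d_1=d_2=d$, and fix $\varepsilon\in(0,1/4)$. No polynomial-time algorithm computes*

*(a) a $d^{1/2-\varepsilon}$-approximation of (1.2) for sparse CCA with positive definite covariance matrices, or*

*(b) a $d^{1/4-\varepsilon}$-approximation of (1.1) for sparse SVD.*

*Proof.* Take $\delta=\varepsilon/4$. By Kashin's theorem [25], there is a universal constant $c\ge1$ such that a uniformly random subspace of dimension at most $d/2$ satisfies, with high probability,

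$$
\|z\|\le c\|z\|_1/\sqrt d\quad\text{for all $z$ in the subspace}.\tag{4.2}
$$

This applies in the first case of the hypothesis. In the second case, with high probability, $v\ne0$ and $\|v\|_1^2\le2\pi d\|v\|^2$.

(a) Let $M=I$, $H^a=H^b=I$, $\Omega_1=\Omega_2=0$, and

$$
X=\begin{pmatrix}P\\d(I-P)\\0\end{pmatrix},\qquad Y=\begin{pmatrix}P\\0\\d(I-P)\end{pmatrix}.
$$

Both covariance matrices are positive definite, and $C=P$. A feasible $a$ has $\|(I-P)a\|\le1/d$, so $\|Pa\|_1\le2$. The same holds for $b$. Under (4.2), the optimal value is therefore at most $4c^2/d$. In the planted case, $a=b=v/\|v\|_1$ is feasible and has value at least $1/(2\pi d)$. The gap is of order $d^{1/2-2\delta}$, which exceeds $d^{1/2-\varepsilon}$ for large $d$.

(b) Let $X=Y=I$, $C=P$, $H^a=H^b=I/\sqrt d$ and $\Omega_1=\Omega_2=0$. In the planted case, $a=b=v/\|v\|$ has value at most $2\sqrt{2\pi}=O(d^{-1/4+\delta})$, with $\pi$ the sparsity parameter above.

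Suppose instead that (4.2) holds. For a feasible pair, put $t=\|(I-P)a\|$. If $t\ge1/(4c)$, then

$$
F(a,b)\ge1-\|Pa\|\ge t^2/2\ge1/(32c^2).
$$

Otherwise $\|Pa\|\ge1/2$, and

$$
F(a,b)\ge\frac{\|a\|_1}{\sqrt d}\ge\frac{\|Pa\|_1}{\sqrt d}-t\ge\frac1{4c}.
$$

The gap is of order $d^{1/4-\delta}$, which exceeds $d^{1/4-\varepsilon}$ for large $d$. $\square$

## 5. Discussion

Regularized CCA admits global guarantees that depend on the sample size alone. Neither the number of variables nor the conditioning of the covariance and penalty matrices enters the factors. For the constrained problem, Theorems 3.2 and 4.1 determine the best polynomial-time exponent, $1/2$, under the planted clique hypothesis.

For the penalized problem, we have not determined the best exponent. Under the same hypothesis, it lies between $1/4$ and $1/3$. The difference comes from (2.6), where the loss in $\|Bx\|$ is squared in the objective.

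The model of [1] also allows an arbitrary symmetric quadratic form in $(a,b)$. We cover its CCA and SVD examples with convex smoothness penalties, but not every such form, because the passage from one sphere to two relies on (3.1). Finally, the constants have not been optimized, and the methods have not been tested numerically.

## References

1. A. Beck, R. Sharon, A nonsmooth, nonconvex optimization approach over sphere constraints for variants of regularized CCA and SVD, *J. Ind. Manag. Optim.*, **22** (2026), 2301–2318.
2. X. Suo, V. Minden, B. Nelson, R. Tibshirani, M. Saunders, Sparse canonical correlation analysis, arXiv:1705.10865.
3. Q. Mai, X. Zhang, An iterative penalized least squares approach to sparse canonical correlation analysis, *Biometrics*, **75** (2019), 734–744.
4. D. M. Witten, R. Tibshirani, T. Hastie, A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis, *Biostatistics*, **10** (2009), 515–534.
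5. C. Gao, Z. Ma, H. H. Zhou, Sparse CCA: Adaptive estimation and computational barriers, *Ann. Statist.*, **45** (2017), 2074–2101.
6. Y. Li, S. S. Dey, W. Xie, On sparse canonical correlation analysis, arXiv:2401.00308.
7. M. Asteris, A. Kyrillidis, O. Koyejo, R. Poldrack, A simple and provable algorithm for sparse diagonal CCA, arXiv:1605.08961.
8. S. O. Chan, D. Papailiopoulos, A. Rubinstein, On the worst-case approximability of sparse PCA, arXiv:1507.05950.
9. Y. Li, W. Xie, Exact and approximation algorithms for sparse PCA, arXiv:2008.12438.
10. D. A. Spielman, H. Wang, J. Wright, Exact recovery of sparsely-used dictionaries, *Proc. Conference on Learning Theory*, 2012.
11. L. Demanet, P. Hand, Scaling law for recovering the sparsest element in a subspace, *Inf. Inference*, **3** (2014), 295–309.
12. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.*, **63** (1978), 207–212.
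13. M. I. Kadec, M. G. Snobar, Some functionals over a compact Minkowski space, *Math. Notes*, **10** (1971), 694–696.
14. S. Sadraddini, R. Tedrake, Linear encodings for polytope containment problems, *Proc. IEEE Conference on Decision and Control*, 2019.
15. A. Kulmburg, L. Schäfer, M. Althoff, Approximability of the containment problem for zonotopes and ellipsotopes, arXiv:2404.11185.
16. F. Eisenbrand, T. Rothvoss, M. Russo, R. Skorupinski, Optimal zonotope containment via adaptive Gaussian sampling, arXiv:2605.04183.
17. Q. Berthet, P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, *Proc. Conference on Learning Theory*, 2013.
18. R. Tang, Y. Han, A. R. Zhang, From reverse detection–estimation gaps to computational lower bounds for norm approximation, arXiv:2604.00966.
19. V. Bhattiprolu, Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531.
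20. N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms*, **7** (1986), 567–583.
21. M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.*, **61** (2008), 1025–1045.
22. S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
23. P. Koiran, A. Zouzias, Hidden cliques and the certification of the restricted isometry property, *IEEE Trans. Inform. Theory*, **60** (2014), 4999–5006.
24. C. Mao, A. S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.
25. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR-Izv.*, **11** (1977), 317–333.
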